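# Critical Mixture States and Finite Size Escape Times in the Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hopfield model with a fixed number $p$ of random patterns and $N\to\infty$ neurons, under sequential dynamics at zero temperature. We show that it has critical mixture states, whose stability is decided by the frozen finite size correlations of the patterns. For $p=4$, cues in 64 of the 104 flow regions lead to retrieval with limiting probability exactly $1/2$. Retrieval then takes time $\frac32\log N$ instead of $\log N$. For every $k$ we construct a value of $p$ and an open set of cues for which the network freezes at time $(1+K/2)\log N+O_P(1)$. Here $K$ depends only on the patterns, takes each value $0,\dots,k$ with positive limiting probability, and equals $k$ with probability as close to one as desired. The construction embeds the zero temperature fixed-point equations of models with unequal pattern strengths in those of the Hopfield model.

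## 1 Introduction

The Hopfield model [1] with finitely many random patterns is the simplest solvable associative memory. Its equilibrium analysis [2] showed that the stored patterns are accompanied by mixture states, and its dynamics reduces to a closed flow equation for the pattern overlaps [3]. Rigorous work on mixture states has concentrated on those that are stable with probability tending to one. Gayrard [4] constructs a large family of them, each involving an odd number of patterns, and conjectures that it exhausts the local minima. Convergence times have been studied numerically [5] and bounded for cues near a stored pattern [6]. Very long transients are known for couplings designed for that purpose [7]. The random correlations between patterns, of order $N^{-1/2}$, are known to affect the Gibbs weights of the memories [8].

Castellanos, Coolen and Viana [9] worked out the dynamical effects of these frozen correlations. Their last example is a non-symmetric two-pattern network whose zero temperature flow ends exactly on the boundary between two flow regions. The sign of a frozen correlation decides whether the network crosses that boundary, and the crossing takes time $\frac12\log N$. This looks like a product of fine tuning. We ask whether it happens in the Hopfield model itself, which has symmetric couplings and no parameter to tune, and how often it can happen in a single run. We have not found either question in the literature.

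We work throughout with fixed $p$, zero temperature and sequential updates. We first compute the limiting probability that a given mixture state is stable, and then extend the escape law of [9] to chains of critical states. For $p\le4$ this settles the dynamics from the interior of every flow region. Critical states first appear at $p=4$, where they give local minima outside the family of [4]. Our main result is that, for suitable $p$ and suitable open sets of cues, the number of successive escapes can be arbitrarily large. Thus every number $1,\frac32,2,\frac52,\dots$ occurs as the coefficient of $\log N$ in the freezing time of the Hopfield model.

## 2 Macroscopic Laws and Frozen Corrections

### 2.1 Model Definitions

There are $N$ neurons $\sigma_i\in\{-1,1\}$. The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ are independent and uniform on $\{-1,1\}^p$. The couplings are $J_{ij}=\xi_i\cdot\xi_j/N$ for $i\ne j$, with $J_{ii}=0$. The overlaps and local fields are

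$$m(\sigma)=\frac1N\sum_i\xi_i\sigma_i,\qquad h_i=\xi_i\cdot m(\sigma)-\frac pN\,\sigma_i. \tag{1}$$

Each neuron is updated at the rings of its own rate-one Poisson clock. It then takes the value $\operatorname{sgn}h_i$, or a random value if $h_i=0$. This is the dynamics of [9] at zero temperature.

A state is *stable* if $\sigma_ih_i>0$ for all $i$. The *freezing time* $\tau$ is the first time at which the state is stable. A *cue* is a limit in probability $m^0$ of the initial overlaps. Every $m^0$ with $\sum_\mu|m^0_\mu|\le1$ is a cue, as one sees by drawing independent spins with means $\xi_i\cdot m^0$.

We write "w.h.p." for "with probability tending to one", and $O_P(1)$ for a sequence bounded in probability. The neurons with $\xi_i=x$ form the *sublattice* $x$. Brackets $\langle\cdot\rangle$ denote the uniform average over a cube $\{-1,1\}^n$.

### 2.2 Flow Regions and Critical States

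A *rule* is an odd function $f:\{-1,1\}^p\to\{-1,1\}$. It defines a state $\sigma_i^f=f(\xi_i)$, together with

$$\hat f=\langle xf(x)\rangle,\qquad h_f(x)=\hat f\cdot x,\qquad C_f=\{m:\ f(x)\,x\cdot m>0\ \text{for all }x\}.$$

The non-empty cones $C_f$ are the *flow regions*. Inside $C_f$ the mean-field law of [3, 9] reads $dm/dt=\hat f-m$.

We call $f$ *self-consistent* if $fh_f\ge0$ everywhere, and we call the zeros of $h_f$ its *ties*. A self-consistent rule is *critical* if it has ties and $C_f\neq\emptyset$. For a critical rule, the mean-field trajectories starting in $C_f$ stay there forever, but converge to the boundary point $\hat f$.

### 2.3 The Probability of Stability

W.h.p. all sublattices are occupied. By (1), every stable state is then of the form $\sigma^f$. The state $\sigma^f$ is stable exactly when

$$f(x)\,x\cdot m(\sigma^f)>p/N\quad\text{for all }x.$$

Since $m(\sigma^f)\to\hat f$, only self-consistent rules can be stable, and only their ties remain to be examined. At a tie $x$ we define the *frozen field*

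$$R_f(x)=\sqrt N\,x\cdot m(\sigma^f)=\frac1{\sqrt N}\sum_i f(\xi_i)\,x\cdot\xi_i .$$

The summands are independent with mean zero. By the central limit theorem, jointly for all rules and all their ties,

$$R_f(x)\ \Longrightarrow\ 2^{-p/2}\sum_y\gamma_y\,f(y)\,x\cdot y, \tag{2}$$

where the $\gamma_y$ are independent standard Gaussians. For a single rule the limiting covariance is $x\cdot x'$. This is also the covariance of the variables $x\cdot G$, with $G$ standard Gaussian in $\mathbb R^p$. We have obtained the following.

**Result 1.** *If $f$ is self-consistent, then*

$$\lim_{N\to\infty}\operatorname{Prob}[\sigma^f\text{ is stable}]=\operatorname{Prob}[\,f(x)\,x\cdot G>0\text{ at all ties }x\,].$$

*For all other rules the limit is zero.*

The limit is one if there are no ties. For a critical rule it lies in $(0,\frac12]$, because the cone on the right contains $C_f$ and lies in a half-space.

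## 3 Escape Times along a Staircase

### 3.1 Staircases

A *staircase of height $k$* consists of rules $f_0,\dots,f_k$ and disjoint non-empty sets $B_1,\dots,B_k\subset\{-1,1\}^p$ with the following properties. We put $B_0=\emptyset$.

- **(a)** On $B_1\cup\dots\cup B_k$ we have $f_0=1$, and any two points of this set have positive inner product. The rule $f_j$ is $f_{j-1}$ with its values reversed on $\pm B_j$.
- **(b)** Each $f_j$ is self-consistent, and its set of ties is $\pm B_j$.
- **(c)** If $g$ is obtained from $f_j$ by reversing its values on $\pm B$, where $B$ is any subset of $B_j$, then $f_jh_g\ge0$ outside $\pm B_j$.

For $j\geq1$ the rule $f_j$ is critical, since $\hat f_j-\eta b\in C_{f_j}$ for $b\in B_j$ and small $\eta>0$. We abbreviate $R_j=R_{f_j}$.

Fix a large $A$. We condition on patterns for which every sublattice has size within $A\sqrt N$ of $2^{-p}N$, and $1/A\le|R_j(x)|\le A$ for all $j$ and all $x\in B_j$. By (2), the limiting probability of these conditions tends to one as $A\to\infty$. Constants below may depend on $A$, and $c$ denotes various positive constants.

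A *start for step $j$* is a state whose overlap vector lies in a fixed compact subset of $C_{f_j}$, and which differs from $\sigma^{f_j}$ in at least $cN$ neurons. We follow the dynamics from such a start, with estimates that are uniform over starts. We write $f=f_j$, $B=B_j$ and $R=R_j$.

### 3.2 Relaxation within One Region

Consider the *free process*. It has the same clocks and the same start, but sets neuron $i$ to $f(\xi_i)$ at every update. Let $\tilde m(t)$ be its overlap vector. The true and free processes agree as long as $f(x)\,x\cdot\tilde m>p/N$ for all $x$.

If $T_i$ is the first ring of clock $i$, then

$$e^t\,[\tilde m(t)-m(\sigma^f)]=\frac1N\sum_i\xi_i\,[\sigma_i(0)-f(\xi_i)]\,e^t\mathbf 1_{\{T_i>t\}} .$$

This is a martingale whose components have variance at most $4e^t/N$. Doob's inequality gives, w.h.p. and uniformly for $t\le t_1=\frac23\log N$,

$$\tilde m(t)=m(\sigma^f)+e^{-t}\,[m(0)-\hat f+o(1)].$$

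At time $t_1$, w.h.p. at most $N^{2/5}$ neurons have not yet been updated. Hence $\tilde m(t)=m(\sigma^f)+o(N^{-1/2})$ for all $t\ge t_1$.

It follows that $f(x)\,x\cdot\tilde m(t)\ge c$ for all $t$ and all $x\notin\pm B$. For $x\in B$, where $f=-1$, and for $t\le t_1$, we have

$$x\cdot\tilde m(t)=\frac{R(x)}{\sqrt N}-e^{-t}\,[d(x)+o(1)],\qquad d(x)=-x\cdot m(0)\ge c. \tag{3}$$

Suppose that $R<0$ throughout $B$. This includes the case $j=0$. The two processes then agree forever, and the network freezes in $\sigma^f$ once every initially wrong neuron has been updated. There are between $cN$ and $N$ such neurons, so this takes time $\log N+O_P(1)$.

### 3.3 Escape to the Next Region

Suppose instead that $R$ is positive somewhere on $B$. Put

$$t^*=\tfrac12\log N+\log\min_{x\in B:\ R(x)>0}\frac{d(x)}{R(x)}, \tag{4}$$

and let $x^*$ attain the minimum. Fix $\eta\in(0,1)$. By (3), the two processes agree up to time $t^*-\eta$. At that time w.h.p. only $O(\sqrt N)$ neurons differ from $\sigma^f$. We now examine the interval $I=[t^*-\eta,\,t^*+2\eta]$. W.h.p. a fraction $e^{-3\eta}+o(1)$ of each sublattice receives no update during $I$.

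First we show that the neurons outside $\pm B$ keep following the free process during $I$. As long as they do,

$$m(t)=\hat f+2^{2-p}\sum_{x\in B}\phi_x(t)\,x+O(N^{-1/2}).$$

Here $\phi_x(t)$ is the fraction of the sublattices $\pm x$ that disagrees with $f$. The neurons receiving no update ensure that $\phi_x\le1-c$. Up to the error term, $m(t)$ is therefore a convex combination of the vectors $\hat g$ of condition (c), with weight at least $c$ on $\hat f$ itself. By (b) and (c),

$$f(x)\,x\cdot m(t)\ge c\qquad\text{for }x\notin\pm B. \tag{5}$$

The next update outside $\pm B$ thus agrees with the free process, and induction on the updates gives the claim.

Next we consider the neurons in $\pm B$. Such a neuron can differ from its free copy only after an update, when the free copy equals $f(\xi_i)$. A differing neuron in the sublattices $\pm y$, with $y\in B$, therefore contributes $2y/N$ to $m-\tilde m$. By (a), $x\cdot y\ge1$ for $x,y\in B$. Hence, throughout $I$,

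$$x\cdot m(t)\ \ge\ x\cdot\tilde m(t)+\frac2N\,\#\{\text{differing neurons}\}\qquad(x\in B). \tag{6}$$

By (3) and (6), $x^*\cdot m(t)\ge c/\sqrt N$ during $[t^*+\eta,\,t^*+2\eta]$. Every neuron of sublattice $x^*$ that is updated in this period takes the value $+1$, while its free copy takes the value $-1$. W.h.p. there are at least $cN$ of them. Applying (6) again gives $x\cdot m(t^*+2\eta)\ge c$ for every $x\in B$.

Together with (5), this places $m(t^*+2\eta)$ in a fixed compact subset of $C_{f_{j-1}}$. The neurons of $\pm B$ that received no update during $I$ supply at least $cN$ disagreements with $\sigma^{f_{j-1}}$. The network is therefore at a start for step $j-1$, and in particular it has not yet frozen. Since $\eta$ was arbitrary, we also see that it leaves $C_{f_j}$ at time $t^*+o(1)$, in probability.

### 3.4 Statistics of the Freezing Time

By the Markov property we can repeat this argument at each step. The network descends until it reaches step

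$$j^*=\max\{j:\ R_j(x)<0\text{ for all }x\in B_j\}.$$

The number of escapes, $K=k-j^*$, depends on the patterns only. By (2), it converges in distribution.

Every value of $K$ has positive limiting probability. For $i<k$, choose $y\in B_{i+1}$, and evaluate the right side of (2) at $\gamma_y=-1$ with all other $\gamma$'s zero. By (a), $f_j(y)=-1$ for $j>i$, while $f_i(y)=1$. This makes $R_j>0$ on $B_j$ for all $j>i$, and $R_i<0$ on $B_i$. For $i=k\geq1$, take $\gamma_y=+1$ with $y\in B_k$. In each case the strict inequalities persist on an open set of $\gamma$'s.

Finally, suppose that $v$ of the patterns are *unused*, meaning that no $f_j$ depends on them. Each $B_j$ is then invariant under sign changes of those coordinates. So $\max_{x\in B_j}x\cdot G$ dominates a variable with mean $v\sqrt{2/\pi}$ and variance at most $p$. Chebyshev's inequality and a union bound over $j$ give

$$\lim_{N\to\infty}\operatorname{Prob}[K<k]\le\frac{\pi kp}{2v^2}. \tag{7}$$

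**Result 2.** *Given a staircase of height $k$ and a cue $m^0\in C_{f_k}$ with $m^0\neq\hat f_k$, the network w.h.p. freezes in $\sigma^{f_{k-K}}$, at time*

$$\tau=\Big(1+\frac K2\Big)\log N+O_P(1).$$

*Each of the $K$ escapes takes time $\frac12\log N+O_P(1)$. The limiting law of $K$ gives positive probability to each of $0,\dots,k$.*

## 4 Application to Networks with at Most Four Patterns

Take $p=4$. After permuting patterns and changing their signs, we may assume that $m_1\ge m_2\ge m_3\ge m_4\ge0$. The only fields whose signs are not fixed by this ordering are $\pm(m_1-m_2-m_3\pm m_4)$. There are thus three types of region.

| Region | Rule $f$ | $\hat f$ | Number of copies |
|---|---|---|---|
| $m_1>m_2+m_3+m_4$ | $x_1$ | $(1,0,0,0)$ | 8 |
| $m_1<m_2+m_3-m_4$ | $\operatorname{sgn}(x_1+x_2+x_3)$ | $(\frac12,\frac12,\frac12,0)$ | 32 |
| in between | $\operatorname{sgn}(2x_1+x_2+x_3+x_4)$ | $(\frac34,\frac14,\frac14,\frac14)$ | 64 |

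The first two rules are self-consistent without ties, so each is a staircase of height zero. For $p\le3$ only these types occur.

The third rule, which we call $f_1$, differs from $f_0=x_1$ only at $\pm b$, where $b=(1,-1,-1,-1)$. Its field is $\frac14(3x_1+x_2+x_3+x_4)$. This vanishes at $\pm b$ and has the sign of $f_1$ elsewhere. So $f_0,f_1$ form a staircase with $B_1=\{b\}$. There is a single frozen field $R=R_1(b)$, which is asymptotically Gaussian with mean zero and variance 4. Results 1 and 2 now give the following.

**Result 3.** *For $p\le3$ there are no critical states. For $p=4$, 64 of the 104 flow regions are critical. Each of the corresponding states is stable with limiting probability $1/2$, and the expected number of stable states tends to 72. For a cue satisfying*

$$m_2^0+m_3^0+m_4^0-2\min(m_2^0,m_3^0,m_4^0)<m_1^0<m_2^0+m_3^0+m_4^0,$$

*the network w.h.p. behaves as follows.*

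- *If $R<0$, it freezes in the mixture $(\frac34,\frac14,\frac14,\frac14)$ at time $\log N+O_P(1)$.*
- *If $R>0$, it leaves the region at time $\frac12\log N+\log[(m_2^0+m_3^0+m_4^0-m_1^0)/R]+o(1)$, and retrieves pattern 1 exactly at time $\frac32\log N+O_P(1)$.*

The escape time has the same form as in the non-symmetric example of [9]. For the cue $(0.4,0.2,0.2,0.2)$, mean-field theory predicts that retrieval fails. In fact it succeeds for half of all pattern sets, however large $N$ is.

These mixtures involve an even number of patterns, so they are local minima outside the family of [4]. The formal Conjecture 1.4 of that paper concerns odd mixtures, and we do not address it.

## 5 Application to Networks with Many Patterns

A staircase of height $k$ requires $k$ exact cancellations. These are easy to arrange if each pattern has an adjustable embedding strength, as in the weighted model of [10]. We shall manufacture such strengths from unit ones.

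### 5.1 Weighted Models inside the Hopfield Model

In the weighted model with strengths $w_1,\dots,w_n$, an odd function $g$ on $\{-1,1\}^n$ has field

$$h_g(\zeta)=\sum_bw_b\,\hat g_b\,\zeta_b,\qquad \|h_g\|=\max_\zeta|h_g(\zeta)|=\sum_bw_b|\hat g_b|.$$

A *frame* is an odd function $s:\{-1,1\}^p\to\{-1,0,1\}$ which satisfies $s=\operatorname{sgn}h_s$ in the Hopfield model, and whose zero set has the form

$$Z=\Big\{\sum_{b=1}^n\zeta_be_b:\ \zeta\in\{-1,1\}^n\Big\}.$$

Here the vectors $e_b\in\{-1,0,1\}^p$ have disjoint supports covering all coordinates. We call $e_b$ a *block* of *strength* $w_b=e_b\cdot e_b$, so the strengths sum to $p$. The *tolerance* of the frame is

$$\rho=2^{p-n}\min_{x\notin Z}|h_s(x)|.$$

The function $s=0$ is a frame with infinite tolerance. Adding an unused pattern to a frame adds a block of strength one and leaves $\rho$ unchanged.

Given an odd $g$, let $f=s\oplus g$ equal $g(\zeta)$ on $Z$ and $s$ elsewhere. Then $\hat f=\hat s+2^{n-p}\sum_b\hat g_be_b$. On $Z$ we have $e_b\cdot x=w_b\zeta_b$, and in general $|e_b\cdot x|\le w_b$. Therefore

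$$h_f=2^{n-p}h_g\ \text{ on }Z,\qquad s\,h_f\ge2^{n-p}\,(\rho-\|h_g\|)\ \text{ off }Z. \tag{8}$$

As long as $\|h_g\|<\rho$, the frame keeps its signs and $Z$ carries an exact copy of the weighted fields. Breaking the ties of a mean-field solution with further patterns is the idea behind the asymmetric mixtures of [2, 4]. The new points are to use the signs $\zeta_b$ as patterns in their own right, and to make the tolerance arbitrarily large.

### 5.2 Merging Blocks

A *joint* for strengths $w_0,\dots,w_r$ is an odd function $g$ on $\{-1,1\}^{r+1}$ with $g=\operatorname{sgn}h_g$, which vanishes at exactly one pair $\pm z$. Put

$$\nu=\|h_g\|,\qquad \rho_g=2^r\min_{\zeta\ne\pm z}|h_g(\zeta)|.$$

Apply a joint to $r+1$ blocks of a frame with $\rho>\nu$. By (8), $s\oplus g$ is again a frame. These blocks have merged into one of strength $w_0+\dots+w_r$, the other blocks are unchanged, and the new tolerance satisfies

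$$\rho'\ge\min\{\rho_g,\ 2^r(\rho-\nu)\}. \tag{9}$$

Our joints are specified by signs $\varsigma_1,\dots,\varsigma_r$. For $\zeta_0=1$, let $g(\zeta)=\varsigma_j$, where $j\ge1$ is the first index with $\zeta_j=\varsigma_j$. At the remaining point $z=(1,-\varsigma_1,\dots,-\varsigma_r)$ put $g=0$. Extend $g$ as an odd function.

Write $\theta_j=\sum_{l>j}\varsigma_l2^{r-l}$. Summing over the possible first indices shows that the numbers $H_j=2^rw_j\hat g_j$ are

$$H_0=w_0\theta_0,\qquad H_j=w_j\,(2^{r-j}-\varsigma_j\theta_j)>0\quad(j\ge1).$$

The field vanishes at $z$ when $H_0=\sum_{j\ge1}\varsigma_jH_j$. In that case, among the points with first index $j$, the minimum of $2^r\varsigma_jh_g$ is $2D_j$, where

$$D_j=H_j-\sum_{l>j,\ \varsigma_l\ne\varsigma_j}H_l .$$

If all $D_j$ are positive, $g$ is a joint with $\rho_g=2\min_jD_j$. These formulas give the following four joints. In the last, $q\ge5$ is odd.

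| Joint | $w_0,\dots,w_r$ | Signs | $H_0;\ H_1,\dots,H_r$ | $D_1,\dots,D_r$ |
|---|---|---|---|---|
| I | $1,1$ | $+$ | $1;\ 1$ | $1$ |
| II | $1,1,1,2,2,2,2,1,2,2$ | ${+}{+}{-}{-}{+}{-}{+}{-}{-}$ | $297;\ 215,215,82,82,46,18,7,2,2$ | $29,29,29,29,24,11,3,2,2$ |
| III | $1,2,4,4,1$ | ${-}{+}{+}{-}$ | $-3;\ 26,12,12,1$ | $2,11,11,1$ |
| IV | $q+1,\ q-2,\ q+3,\ q-2$ | ${+}{+}{-}$ | $5q+5;\ 3q-6,\ 3q+9,\ q-2$ | $2q-4,\ 2q+11,\ q-2$ |

The merged strengths are $2$, $16$, $12$ and $4q$. All four joints have $\rho_g\ge2$. Multiplying the strengths by a common factor $w$ multiplies $\nu$ and $\rho_g$ by $w$.

Joint I has $\nu=1$ and $\rho_g=2$. Joint II has $\nu=966/512$ and $\rho_g=4$. By (9), in a frame with $\rho\ge2w$:

- joint I, scaled by $w$, preserves the bound $\rho\ge2w$;
- joint II, scaled by $w$, gives $\rho'\ge\min\{4w,58w\}=4w$.

So joint II doubles the guaranteed tolerance.

### 5.3 Producing Arbitrary Strengths

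Start from any frame with $\rho\ge2$. Let $L\ge1$, and prescribe a finite list of powers of two, none exceeding $2^L$. We extend the frame without touching its existing blocks.

Add a stock of unused patterns, and proceed in stages $w=1,2,\dots,2^{L-1}$. Stage $w$ begins with $\rho\ge2w$ and a stock of blocks of strength $w$.

1. Set aside the blocks of strength $w$ required by the list. If $w<2^{L-1}$, set aside four more.
2. Merge the remaining stock in pairs, using joint I.
3. If $w<2^{L-1}$, apply joint II to the four extra blocks and six of the new blocks of strength $2w$. This gives $\rho\ge4w$ and leaves one spare block of strength $16w$.

Counting backwards from the last stage, we choose the initial stock so that there is no other surplus. This proves:

**(R)** *A frame with $\rho\ge2$ can be extended to one with $\rho\ge2^L$ which also contains any prescribed powers of two up to $2^L$. The additional spare blocks have total strength less than $8\cdot2^L$.*

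Call an integer *available* if every frame with $\rho\ge2$ can be extended, keeping its blocks and the bound $\rho\ge2$, by a new block of that strength. Spare blocks are allowed. The integer 1 is available.

Suppose that the strengths of one of our joints, scaled by an integer, are available. Then so is their sum. Indeed, we add the blocks one at a time, raise $\rho$ above $\nu+1$ by (R), and apply (9).

Joint I shows that twice an available integer is available, and joint III then shows that 12 is available. For odd $q\ge5$, the odd parts of $q+1$, $q-2$ and $q+3$ are all smaller than $q$. Induction with joint IV, scaled by a power of two, therefore shows that for every positive integer $q$ the number $2^Mq$ is available for all large $M$. A last use of (R) gives the following.

**Result 4.** *For any positive integers $q_1,\dots,q_n$ and all sufficiently large $M$, there are frames of arbitrarily large tolerance containing blocks of strengths $2^Mq_1,\dots,2^Mq_n$.*

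Take the tolerance larger than $2^M\sum_bq_b$, and let $g$ be any rule of the weighted model with strengths $q_1,\dots,q_n$. By (8), $s\oplus g$ is self-consistent in the Hopfield model exactly when $g$ is self-consistent, and it has ties exactly when $g$ does.

### 5.4 Staircases of Arbitrary Height

**Choice of strengths.** Fix $k\ge1$ and a power of two $\kappa\ge8k$. For a power of two $u$, put

$$\ell_j=u(\kappa+j)\quad(0\le j\le k),\qquad a_0=4\ell_0,\qquad Q=2^{60}u\kappa .$$

By Result 4 we can choose $u$, and a frame with $\rho\ge2$, containing blocks of strengths

$$a_0,\qquad \ell_1,\dots,\ell_k,\qquad Q-a_0-\ell_1,\qquad Q-\ell_2,\dots,Q-\ell_k .$$

Now let $r$ be large, and put $a_j=2^{r+1}\ell_{j-1}$ for $1\le j\le k+1$. The block of strength $a_0$ is called block 0. We form groups $1,\dots,k$ of exactly $r$ blocks each, with group $j$ of total strength $a_j-a_{j-1}$.

Group $j$ receives the *light* block $\ell_j$ and the corresponding block from the last two entries of the list above. The strength still missing is $S_j-Q$, where $S_1=a_1$ and $S_j=a_1/\kappa$ for $j\ge2$. These $S_j$ are powers of two, and

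$$S_j-Q=Q+2Q+\dots+S_j/2 .$$

This sum has $r-59$ terms for $j=1$, and $r-59-\log_2\kappa$ terms otherwise. Repeatedly split its largest term in half until it has $r-2$ terms. This takes at least 57 splittings, which is enough to turn the six largest terms into 63 copies of $S_j/64$. For large $r$, all the resulting terms lie between $Q$ and $a_1/64$.

We add these blocks by (R), with $2^L=a_1/64$, and then add $v=a_1/8$ unused patterns. The spare blocks from (R) have total strength below $a_1/8$. Those of the initial frame do not depend on $r$. Also $a_k<\frac98a_1$. Hence, for large $r$,

$$p\le\tfrac32a_1,\qquad \rho\ge a_1/64. \tag{10}$$

Every block of a group other than its light block has strength greater than $\ell_k$. We call these blocks *heavy*.

**The rules.** We identify $Z$ with the cube of block signs $\zeta$, so that $\zeta\cdot\zeta'=\sum_bw_b\zeta_b\zeta'_b$. Let $z_j$ be supported on block 0 and groups $1,\dots,j$. Its entries there are $+1$, except for $-1$ on the light blocks of groups $1,\dots,j-1$. Let $B_j$ be the set of $\zeta$ agreeing with $z_j$ on its support. The sets $B_j$ are disjoint, and $z_j$ is the barycentre of $B_j$.

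Put $g_0=\zeta_0$, and obtain $g_j$ from $g_{j-1}$ by reversing its values on $\pm B_j$. The weighted fields $h_j$ of these rules satisfy

$$h_0=a_0\zeta_0,\qquad h_j=h_{j-1}-\epsilon_j\,z_j\cdot\zeta,\qquad \epsilon_j=2^{1-rj}.$$

Our choice of strengths gives the exact identities

$$\epsilon_1a_1=a_0,\qquad \epsilon_{j+1}a_{j+1}=2\epsilon_j\ell_j. \tag{11}$$

We check the staircase conditions on $Z$. By oddness it suffices to consider $\zeta_0=1$.

**Condition (a).** Any two points of $B_1\cup\dots\cup B_k$ agree on block 0 and on the heavy blocks of group 1. Their inner product is at least $2(a_1-\ell_1)-p$, which is positive for large $r$ by (10).

**Condition (b).** Let $V_j=\{\zeta_0=1\}\setminus(B_1\cup\dots\cup B_j)$. We claim that

$$h_{j-1}\ge\epsilon_ja_j\ \text{ on }V_{j-1},\quad\text{with equality on }B_j. \tag{12}$$

For $j=1$ this is (11). Assume it for some $j$, and write

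$$h_j=(h_{j-1}-\epsilon_ja_j)+\epsilon_j\,(a_j-z_j\cdot\zeta).$$

The last bracket is twice the total strength of the blocks in the support of $z_j$ on which $\zeta$ differs from $z_j$. In particular $h_j=0$ on $B_j$.

For $\zeta\in V_j$, let $l\le j$ be the first group in which $\zeta$ differs from $z_j$. If $l<j$ and the only difference in that group were its light block, then $\zeta$ would belong to $B_l$. So $\zeta$ differs from $z_j$ on a heavy block or on the light block of group $j$. It follows that $h_j\ge2\epsilon_j\ell_j>0$ on $V_j$.

On $B_{j+1}$ the only difference from $z_j$ is the light block of group $j$. Moreover $h_{j-1}$ involves only earlier groups, so it has the same value there as on $B_j$. Thus $h_j=2\epsilon_j\ell_j$ on $B_{j+1}$, and (11) completes the induction.

On $B_l$ with $l<j$, condition (a) gives $z_i\cdot\zeta>0$ for all $i$. Hence $h_j<h_l=0$ there. So $g_j$ is self-consistent, with ties exactly $\pm B_j$.

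**Condition (c).** Reversing $g_j$ on $\pm B$, with $B\subset B_j$, gives the field

$$h(\zeta)=h_j(\zeta)+\frac{\epsilon_j}{|B_j|}\sum_{y\in B}y\cdot\zeta=h_{j-1}(\zeta)-\frac{\epsilon_j}{|B_j|}\sum_{y\in B_j\setminus B}y\cdot\zeta. \tag{13}$$

On $B_l$ with $l<j$, the second form and (a) give $h\le h_{j-1}\le0$.

Now let $\zeta\in V_j$. If $y\cdot\zeta\ge0$ for all $y\in B_j$, the first form gives $h>0$. Otherwise, note that $y\cdot\zeta$ varies over $B_j$ by at most $2(p-a_j)\le a_j$, by (10). So $y\cdot\zeta<a_j$ for all $y\in B_j$, and the second form together with (12) gives $h\ge0$.

**Return to the Hopfield model.** All the fields in (13) satisfy

$$\|h\|\le a_0+p\sum_j\epsilon_j\le a_0+3\epsilon_1a_1=4a_0 .$$

This bound does not depend on $r$, so by (10) it is smaller than $\rho$ for large $r$. By (8), the corresponding fields in the Hopfield model have strictly the sign of $s$ off $Z$. The rules $f_j=s\oplus g_j$ therefore form a staircase of height $k$.

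This staircase has $v=a_1/8$ unused patterns. The right side of (7) is then at most $48\pi k/a_1$, which tends to zero as $r\to\infty$. Result 2 yields our main result.

**Result 5.** *For every $k\ge1$ and $\delta>0$ there are a number of patterns $p$ and a non-empty open cone $C\subset\mathbb R^p$ with the following property. For every cue in $C$, the zero temperature Hopfield network freezes at time*

$$\tau=\Big(1+\frac K2\Big)\log N+O_P(1).$$

*The integer $K\in\{0,\dots,k\}$ depends only on the patterns. W.h.p. the network escapes in turn from $K$ critical mixture states, spending time $\frac12\log N+O_P(1)$ at each. As $N\to\infty$, every value of $K$ has positive limiting probability, and the value $k$ has limiting probability at least $1-\delta$.*

## 6 Discussion

Escape processes controlled by system size need neither asymmetric couplings nor tuned parameters. In the zero temperature Hopfield model they first occur with four patterns. From $p=4$ onwards the set of stable states remains random as $N\to\infty$, and there are open sets of cues whose final overlaps are not determined by mean-field theory. The ratio $\tau/\log N$ is also random for such cues, and it admits no bound that holds for all $p$.

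The values of $p$ in Result 5 are very large, and its cones are specially chosen. We make no claim about typical cues at large $p$. We have also not proved that $1,\frac32,2,\dots$ are the only possible coefficients of $\log N$ when $p>4$.

A search for smaller examples leads to a question in number theory. Give all patterns unit strength in Section 5.2, and assign the value $-1$ to the point $z$. The condition for $z$ to be a tie becomes

$$\sum_{i\in J}\frac{i}{2^{i}}=1,\qquad J=\{j-1:\ \varsigma_j=1\}.$$

The four-pattern state corresponds to $1=\frac12+\frac24$. To obtain further solutions by expanding the last term, one must write $n/2^n$ as a sum of distinct later terms of the same form. This is an equation of Erdős and Graham. Its solvability for every $n$ was conjectured by Borwein and Loring [11] and checked up to $n=10^4$ in [12]. The frames of Section 5 avoid this question, at the price of many more patterns.
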